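\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\M}{{\cal M}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\bb}{{\bf b}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\m}{\boldsymbol{\mu}}
\newcommand{\lt}{\mathtt{l}}
\newcommand{\rt}{\mathtt{r}}
\newcommand{\oi}[1]{\mathopen{]}#1\mathclose{[}}
\newcommand{\pos}{\operatorname{pos}}
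\newcommand{\Feas}{\mathrm{Feas}}
\newcommand{\drain}{\mathtt{drain}}
\newcommand{\Norm}{\mathtt{norm}}
\newcommand{\Add}{\mathtt{add}}
\newcommand{\Chk}{\mathtt{check}}

\title{Three Purely Dense-choice Counters with Unit Rates are a Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A purely Dense-choice Counter Machine tests its real counters against zero and
adds to them a non-deterministically chosen multiple of a rate vector. State
reachability is known to be decidable with two counters and undecidable with
four. We settle the case of three. With the rates $\{-1,0,1\}^3$ of the original
model, three counters started at zero accept exactly the context-free languages
(silent moves being allowed), and state reachability is P-complete. We also
classify every fixed finite set of integer rates that contains these. The same
conclusions hold if each rate that both increments and decrements does so by
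equal amounts. Otherwise, three counters accept all recursively enumerable
languages.
\end{abstract}

\section{Introduction}

For discrete counters, the border of decidability has long been known: one
counter is a special kind of stack, and two counters simulate a Turing machine
\cite{Minsky}. Xie, Dang, Ibarra and San Pietro \cite{XDIS} introduced a
real-valued analogue, in which a step chooses some $\delta\in\oi{0,1}$ and each
counter stays, gains $\delta$, or loses $\delta$. Counters that have no other
updates, and are only tested against zero, are called \emph{purely
dense-choice}. State reachability is decidable for two such counters and
undecidable for four \cite{XDIS}. Bouchy, Finkel and San Pietro \cite{BFS}
recast the model as Dense-choice Counter Machines (DCM), where a step adds
$\delta\la$ for an arbitrary integer vector $\la$. In their table of results,
every entry for three purely dense-choice counters is open.

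Essentially the same machines are now studied as continuous VASS with zero
tests. Reachability is undecidable from dimension four \cite{BH}, and NP-hard in
dimension two when the rates are part of the input \cite{ABO}. Without zero
tests, the accepted languages are regular in every dimension \cite{BHMTZ}. To
our knowledge, decidability has remained open for three zero-testable counters
with the rates of \cite{XDIS}.

Three counters can hold a ratio $x_1/x_2$ and use $x_3$ as work space, so the
question is related to $2\times2$ matrices. Reachability by fractional linear
maps is decidable for matrices in $\mathrm{SL}_2(\Z)$ \cite{PS}. Quartz,
Shevchenko, De Sterck and Liu \cite{QSDL} recently proved it undecidable for a
family of integer matrices of determinant $\pm p$, for one large prime $p$. From
their theorem one can derive undecidability for three counters with \emph{some}
set of rates. Neither result settles the original model. There, a machine need
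not use its third counter as work space. It may keep all three counters positive
for arbitrarily long, and its moves define relations given by strict
inequalities rather than maps.

\paragraph{Our contributions.}
We prove that three purely dense-choice counters with rates in $\{-1,0,1\}^3$
accept exactly the context-free languages. Their state reachability problem is
therefore decidable, and it is P-complete. In the original model, two, three and
four counters thus give the regular, the context-free and the recursively
enumerable languages.

We then determine which rates can be added. Call a rate \emph{balanced} if each
of its increments has the same size as each of its decrements. The result above
holds for every fixed finite set of balanced rates containing $\{-1,0,1\}^3$. On
the other hand, adding any one unbalanced rate to $\{-1,0,1\}^3$, for instance
$(-1,0,2)$, gives all recursively enumerable languages. In particular, the
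definitions of \cite{XDIS} and \cite{BFS}, which simulate each other when spare
counters are available, give opposite answers for three counters.

The main work is the simulation by a pushdown automaton. We first relax the
strict inequalities, which lets us bound the number of effective steps between
two moments at which some counter is zero. We show that a finite amount of
information decides whether a relaxed run can be made strict again. This leaves
a single register, whose updates can still rewrite its whole encoding. We
finally show that at most one such rewriting is needed between two visits to a
fixed finite set of values.

\section{Purely Dense-choice Counter Machines}

\paragraph{Notations.}
The sets $\R_+$ and $\Q_+$ contain $0$. Vectors are in bold face, and $\e_i$ is
the $i$-th unit vector. The \emph{unit rates} are the elements of
$U_n=\{-1,0,1\}^n$. For a finite set $B$ of vectors, $\pos B$ is the set of sums
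$\sum_{\bb\in B}c_\bb\bb$ with all $c_\bb>0$, and $\pos\emptyset=\{\zero\}$.
This is the relative interior of the closed cone generated by $B$, and
$\pos B+\pos B'=\pos(B\cup B')$. We write $\PP=\Q\cup\{\infty\}$, with $\infty$
as greatest element. A \emph{modular map} is a map $u\mapsto(au+b)/(cu+d)$ with
$a,b,c,d\in\Z$ and $ad-bc=\pm1$. We use standard facts about polyhedra
\cite{Schrijver} and automata \cite{HU}.

\subsection{Definitions}

\begin{definition}
Let $\Lambda\subseteq\Z^n$ be finite. A \emph{purely-DCM with rates in
$\Lambda$}, or \emph{$\Lambda$-DCM}, is a pair $\M=\langle S,T\rangle$. Here $S$
is a finite set of states containing $s_{init}$ and $s_{fin}$, and $T$ is a
finite set of transitions $(s,a,\g,\la,s')$, where $s,s'\in S$, $a$ is an input
letter or $\varepsilon$, $\g\in\{(x=0),(x>0),true\}^n$, and $\la\in\Lambda$.
\end{definition}

Such a transition leads from $(s,\x)\in S\times\R_+^n$ to $(s',\x+\delta\la)$
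whenever $\x$ satisfies $\g$, $0<\delta<1$, and $\x+\delta\la\in\R_+^n$. The
language $L(\M)$ consists of the words read along finite runs from
$(s_{init},\zero)$ to the state $s_{fin}$. The \emph{state reachability problem}
asks whether $L(\M)\neq\emptyset$. Apart from the input letters, this is the
purely-DCM of \cite{BFS}, and $\Lambda=U_n$ gives the model of \cite{XDIS}. When
$\Lambda\supseteq U_n$, leaving the initial valuation free gives an equivalent
problem, since a machine can guess a valuation and can test that it is $\zero$.

\begin{definition}
A rate $\la$ is \emph{balanced} if $\lambda_i<0<\lambda_j$ implies
$\lambda_j=-\lambda_i$. Equivalently, $\la\ge\zero$, or $\la\le\zero$, or $\la$
is a multiple of a unit rate.
\end{definition}

A finite run from $\zero$ can be multiplied by any small positive constant. The
language is therefore unchanged if $\delta$ ranges over all positive reals, and
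we adopt this convention. A rate may then be replaced by any of its positive
multiples.

\subsection{Three counters as a register}
\label{sec:register}

We recall the Stern--Brocot encoding \cite{GKP}. Let $\lt(u)=u/(u+1)$ and
$\rt(u)=u+1$. Every positive rational is $w_1(w_2(\cdots w_k(1)\cdots))$ for a
unique word $w=w_1\cdots w_k\in\{\lt,\rt\}^*$. Its \emph{code} is $+w$, the code
of its opposite is $-w$, and $0$ and $\infty$ are their own codes.

\begin{lemma}\label{lem:code}
(1) A pushdown automaton that stores a code, first letter on top, can apply any
fixed modular map to it and compare it with any fixed rational.
(2) Every relation on $\PP$ that is first-order definable from $<$, constants
and modular maps is recognized by a finite automaton reading the codes
synchronously from left to right.
\end{lemma}
\begin{proof}
Positive rationals are ordered lexicographically, with
$\lt<\text{end of word}<\rt$. Modular maps are generated by $-u$, $1/u$ and
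$u+1$. The first changes the sign. The second replaces $w$ by the word $\bar w$
in which $\lt$ and $\rt$ are exchanged, and it exchanges $0$ and $\infty$. The
third fixes $\infty$ and acts by
\[
{+w}\mapsto{+\rt w},\qquad {-\rt w}\mapsto{-w},\qquad
{-\lt w}\mapsto{+\lt\bar w},\qquad {-\varepsilon}\mapsto0,\qquad
0\mapsto{+\varepsilon}.
\]
For (1), keep the sign in the control state, with a flag telling whether the
stack letters are to be read exchanged. For (2), the order and the three
generators are recognized synchronously, and such relations are closed under
first-order definitions \cite{KN}.
\end{proof}

\begin{lemma}\label{lem:register}
A $U_3$-DCM can simulate a register over $\PP$, initialized to $1$, on which it
applies fixed modular maps and makes comparisons with fixed rationals.
\end{lemma}
\begin{proof}
For $\lambda_i<0$, let $\drain(i,\la)$ be a loop of rate $\la$, left by a
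transition of rate $\zero$ and guard $x_i=0$. It adds $(x_i/|\lambda_i|)\la$ to
$\x$, and it blocks if the result has a negative entry.

A value $u$ is stored as its sign and a nonzero valuation $(x_1,x_2,0)$ with
$x_1/x_2=|u|$. One step of rate $(1,1,0)$ produces $u=1$. We have three macros:
\begin{align*}
\mathtt{plus}&:\ \drain(2,(1,-1,1));\ \drain(3,(0,1,-1))
 && (x_1:=x_1+x_2),\\
\mathtt{minus}&:\ \drain(2,(-1,-1,1));\ \drain(3,(0,1,-1))
 && (x_1:=x_1-x_2),\\
\mathtt{swap}&:\ \drain(1,(-1,0,1));\ \drain(2,(1,-1,0));\ \drain(3,(0,1,-1))
 && (x_1\leftrightarrow x_2).
\end{align*}
The map $-u$ changes the sign, and $1/u$ is \texttt{swap}. The map $u+1$ is
\texttt{plus} if $u\ge0$ and \texttt{minus} if $u\le-1$. If $-1\le u<0$, it is
\texttt{swap}; \texttt{minus}; \texttt{swap}; \texttt{plus}; \texttt{swap},
which gives $(x_2-x_1,x_2,0)$, with a change of sign. The machine guesses
between the last two cases, and a wrong guess blocks. Guards detect $0$ and
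$\infty$. A comparison with a fixed rational needs only a bounded prefix of the
code. The first letter is given by the sign of $|u|-1$, and it can be removed
and put back by modular maps.
\end{proof}

\begin{proposition}\label{prp:lower}
From a pushdown automaton one can compute, in logarithmic space, a $U_3$-DCM
with the same language.
\end{proposition}
\begin{proof}
Encode the stack over $\{\lt,\rt\}$ and let it be the code of the register.
Pushing and popping are the modular maps $\lt^{\pm1}$ and $\rt^{\pm1}$. A
comparison with $1$ gives the top letter or shows that the stack is empty.
\end{proof}

\paragraph{Example: an inexact addition.}
From $(x_1,x_2,0)$ with $x_1,x_2>0$, take one step of rate $(1,-1,1)$, test
$x_2>0$, and run $\drain(3,(0,1,-1))$. The ratio $u$ becomes any $v$ with
$u<v<u+1$. The codes of $u$ and $v$ may agree on a long prefix and be unrelated
below it, so this is not a stack operation. The converse of
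Proposition~\ref{prp:lower} has to deal with arbitrarily many moves of this
kind.

\section{Decidability and Undecidability results}

\begin{theorem}\label{thm:main}
Fix $n\ge1$ and a finite set $\Lambda$ with $U_n\subseteq\Lambda\subseteq\Z^n$.
\begin{enumerate}
\item If $n\le2$, then $\Lambda$-DCM accept exactly the regular languages.
\item If $n=3$ and all rates in $\Lambda$ are balanced, then $\Lambda$-DCM
accept exactly the context-free languages, and state reachability is P-complete.
\item In all other cases, $\Lambda$-DCM accept exactly the recursively
enumerable languages, and state reachability is undecidable.
\end{enumerate}
The translations between the machine models are effective.
\end{theorem}

The table displays the theorem. The letters ``D'' and ``U'' say whether state
reachability is decidable or undecidable. The row in bold is the subject of this
paper. The decidability status of the other rows is known \cite{XDIS,BFS}, and
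we include their short proofs to obtain the language classes.

\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
counters & unit rates & + balanced rates & + an unbalanced rate\\
\hline\hline
1 or 2 & regular, D & regular, D & regular, D\\
\textbf{3} & \textbf{context-free, D} & \textbf{context-free, D}
 & \textbf{r.e., U}\\
4 or more & r.e., U & r.e., U & r.e., U\\
\hline
\end{tabular}
\end{center}

\subsection{Undecidability with one unbalanced rate}

We first turn an arbitrary unbalanced rate into a multiplication. Smith normal
forms are used in a similar way in \cite{DPS}, for the groups between
$\mathrm{GL}_2(\Z)$ and $\mathrm{GL}_2(\Q)$.

\begin{lemma}\label{lem:mult}
Let $\Lambda\supseteq U_3$ contain an unbalanced rate. There is an integer
$N\ge2$ such that a $\Lambda$-DCM can also multiply and divide the register of
Lemma~\ref{lem:register} by $N$.
\end{lemma}
\begin{proof}
After renaming the counters and rescaling, the rate is $\la=(c,-a,b)$ with
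$a,b>0$, $a\ne b$ and $\gcd(a,b,c)=1$. Put $N=ab$. On the interval
$J=\oi{|c|,\infty}$, the sequence $\drain(2,\la);\drain(3,(0,1,-1))$ computes
$\varphi(u)=(au+c)/b$.

Let $q=|c|+1$ and $\gamma(u)=q+(u-q)/(N(u-q)+1)$. This modular map sends
$\PP\setminus J$ into $J$. Its matrix is congruent to the identity modulo $N$,
and the matrix of $\varphi$ has determinant $N$. Hence
$\psi=\varphi\gamma^{-1}\varphi^{-1}$ has an integer matrix of determinant $1$.
Since $\varphi=\psi\varphi\gamma$, the machine can compute $\varphi$ outside $J$
as well. The entries of the matrix of $\varphi$ are coprime, so its Smith normal
form gives modular maps $\gamma_1,\gamma_2$ with
$\gamma_1\varphi\gamma_2(u)=Nu$. Conjugating by $1/u$ gives the division.
\end{proof}

We now store an integer in the exponent of the register, and multiply or divide
this integer by $2$ and $3$ by guessing a result and checking it. This plan is
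also that of \cite{QSDL}, where the checks read periodic $p$-adic expansions for
a prime $p\ge7$. The checks below use the order and work for every $N\ge2$.

Let $z$ denote the register, and let $\tau=N^{-7}\le1/128$. For $1\le j\le4$, a
\emph{$j$-monomial} is a number $\tau^e$ with $e\ge1$ and $e\equiv j\pmod4$. We
say that $z$ has \emph{order} $e\in\Z$ if $\tau^e/3<|z|<3\tau^e$. A number has
at most one order. We say that $z$ is \emph{close} to $m>0$ if
$\bigl||z|-m\bigr|\le m/10$. We use three macros, in which the exponents are
guessed by loops.

\begin{itemize}
\item $\Norm_j$: multiply by $\tau^{-e}$ for a guessed integer
$e\equiv j\pmod 4$, and test $1/3<|z|<3$.

If $z$ has order $e$, this returns $z\tau^{-e}$ when $e\equiv j$, and blocks
otherwise.

\item $\Add^\pm_j$: $z:=z+1$; divide by a guessed $j$-monomial $v$; $z:=z\pm1$;
$\Norm_{-j}$; $z:=z-1$.

The value before $\Norm_{-j}$ is $(1+z\pm v)/v$. So for $|z|\le1/2$, which will
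always hold, the macro returns $z\pm v$.

\item $\Chk_j$: $z:=1/z+1$; $\Norm_{-j}$; $z:=z-1$.

If $z$ is close to a monomial $m=\tau^e$, then $1/z+1$ has order $-e$. So the
macro returns $m/z+m-1$ when $m$ is a $j$-monomial, and blocks otherwise.
\end{itemize}

\begin{lemma}\label{lem:power}
For $k\in\{2,3\}$ there are macros $\mathtt{power}_k$ and $\mathtt{root}_k$ with
the following properties. On a $1$-monomial $u$, the set of results of
$\mathtt{power}_k$ is $\{u^k\}$. On a $k$-monomial $w$, the set of results of
$\mathtt{root}_k$ is the set of $1$-monomials $u$ with $u^k=w$.
\end{lemma}
\begin{proof}
Let $u$ be a $1$-monomial, and let $v_j$ be a $j$-monomial for
$1\le j\le h\le3$. Suppose that $v_j\neq u^j$ for some $j$, and let $m$ be the
largest of the numbers $u^j,v_j$ over all such $j$. These numbers are distinct
powers of $\tau$, so each of the at most five others is at most $\tau m$. As
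$10\tau<1/10$,
\begin{equation}\label{eq:sep}
\sum_{j\le h}(u^j-v_j)+r\ \text{ is close to $m$ whenever }|r|\le5\tau m .
\end{equation}

Define $\mathtt{power}_k$ as
\[
z:=z/(1-z);\quad \Add^-_1;\ \dots;\ \Add^-_{k-1};\quad \Chk_k;\quad
\Add^+_1;\quad \Chk_k .
\]
With guesses $v_1,\dots,v_{k-1}$, the first check receives
$\sum_{j<k}(u^j-v_j)+u^k/(1-u)$. If some $v_j\ne u^j$, then $m\ge u^{k-1}$, so
(\ref{eq:sep}) applies. The check then blocks, since $m$ is not a $k$-monomial.
Otherwise the check receives $u^k/(1-u)$ and returns $u^k-u$. With a further
guess $v$, the second check receives $(v-u)+u^k$. By (\ref{eq:sep}) it blocks
unless $v=u$, and in that case it returns $u^k$.

The macro $\mathtt{root}_k$ begins with
\[
z:=-z;\quad \Add^+_1;\quad z:=z/(1-z);\quad \Add^-_1;\ \dots;\ \Add^-_{k-1};
\quad z:=-1/z;\quad \Norm_{-(k+1)} .
\]
Let $u,v_1,\dots,v_{k-1}$ be the guesses, and put $v_k=w$. The value before
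$z:=-1/z$ is
\[
y=\frac{u-w}{1-u+w}-\sum_{j<k}v_j
 =\sum_{j\le k}(u^j-v_j)+\frac{u^{k+1}}{1-u}-\kappa w,
\qquad \kappa=\frac1{(1-u)(1-u+w)}-1 .
\]
Here $|\kappa|\le3\tau$. If some $v_j\ne u^j$ with $j\le k$, then $m\ge u^k$ and
$m\ge w$, so $y$ is close to $m$ by (\ref{eq:sep}). As $m$ is not a
$(k+1)$-monomial, the macro blocks. Otherwise $w=u^k$ and
\[
y=-u^{k+1}\,\frac{1+\dots+u^{k-2}}{1-u+u^k}.
\]
For $k=2$, the register now holds $1-u+u^2$, and $z:=z-1$; $\Norm_1$; $z:=z+1$
gives $u$. For $k=3$, it holds $(1-u+u^3)/(1+u)$. Then $z:=z-1$; $\Norm_1$ gives
$(u^2-2)/(1+u)$, next $z:=z+2$; $\Norm_1$ gives $(u+2)/(1+u)$, and finally
$z:=1/(z-1)-1$ gives $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
For $n=3$, take $N$ from Lemma~\ref{lem:mult}. For $n\ge4$, take $N=2$: the
counter $x_1$ is doubled by draining it into both $x_3$ and $x_4$, and then
draining each of these back.

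Represent an integer $t\ge0$ by $z=\tau^{4t+1}$. Incrementing and decrementing
$t$ are multiplications by $\tau^{\pm4}$, and $t>0$ is the test $z<\tau$. To
multiply $t$ by $k\in\{2,3\}$, run $\mathtt{power}_k$ and multiply by
$\tau^{1-k}$. To divide $t$ by $k$, multiply by $\tau^{k-1}$ and run
$\mathtt{root}_k$; this has a result exactly when $k$ divides $t$. To test that
$k$ does not divide $t$, subtract a guessed $r\in\{1,\dots,k-1\}$, divide by
$k$, multiply by $k$, and add $r$. With $t=2^{c_1}3^{c_2}$, we simulate a
machine with two discrete counters and a one-way input. These machines accept
all recursively enumerable languages \cite{Minsky,HU}. Conversely, linear
programming decides whether a given sequence of transitions can be fired, so
$L(\M)$ is recursively enumerable.
\end{proof}

\begin{corollary}
With arbitrary integer rates, as in the definition of \cite{BFS}, the four
entries for three purely dense-choice counters in the table of \cite{BFS} are
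all ``U''.
\end{corollary}
\begin{proof}
Extra reversal-bounded counters can be left unused. For bounded $1$-testable
counters, test after every step that all counters are below $1$. This makes them
bounded, and by scaling it does not change the language.
\end{proof}

\subsection{Decidability with balanced rates}

A \emph{face} of $\R_+^n$ is a set $\{\x\ge\zero: x_i>0\iff i\in I\}$, for some
$I\subseteq\{1,\dots,n\}$. Each guard is constant on each face. A \emph{move} is
a pair $(\la,F)$ of a rate in $\Lambda$ and a face. A \emph{script} is a word
$(\la_1,F_1)\cdots(\la_l,F_l)$ of moves with $l\ge1$ and $F_l=\{\zero\}$. It is
\emph{feasible} if there are $\delta_1,\dots,\delta_l>0$ such that
\[
\x_t=\delta_1\la_1+\dots+\delta_t\la_t\in F_t\qquad(1\le t\le l).
\]
Let $\Feas(\Lambda)$ be the language of feasible scripts.

\begin{lemma}\label{lem:script}
Fix $\Lambda\supseteq U_n$. For every $\Lambda$-DCM $\M$, the language $L(\M)$
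is the image of $\Feas(\Lambda)$ by a finite transducer computable from $\M$ in
polynomial time.
\end{lemma}
\begin{proof}
Add a new final state with silent loops of rates $-\e_i$, so that accepting runs
can be required to end at $\zero$. The transducer has states $(s,F)$. For each
transition $(s,a,\g,\la,s')$ with $\g$ true on $F$, and each face $F'$, it can
read $(\la,F')$, write $a$, and go to $(s',F')$. It starts in the initial state
and ends in the final state, both with the face $\{\zero\}$.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $D$ be a finite family of vectors that spans a plane and is closed under
negation. For $B,B'\subseteq D$, the set $\pos B\cap\pos B'$ is empty or equals
$\pos B''$ for some $B''\subseteq D$. Which case holds, and a suitable $B''$,
are determined by $B$, $B'$ and the signs of $\det(\bb,\bb')$ for
$\bb,\bb'\in D$.
\end{lemma}
\begin{proof}
The rays through the nonzero vectors of $D$ cut the plane into the origin, open
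rays, and open sectors of angle less than $\pi$. Each $\pos B$ is a union of
such pieces. A nonempty intersection of two of these sets is therefore a
relatively open convex cone that is a union of pieces. Its closure is generated
by the set $B''$ of all vectors of $D$ in that closure, so it equals $\pos B''$.
This construction uses only which vectors are zero and how the others are
arranged around the origin. The signs determine both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The rate $\zero$ gives all regular languages. For the converse we may assume
$n=2$. Let $D=\Lambda\cup-\Lambda$. A move $(\la,F)$ takes a set $A$ of
valuations to $(A+\pos\{\la\})\cap F$, and each face has the form $\pos B$. By
Lemma~\ref{lem:plane}, only finitely many sets arise from $\{\zero\}$. So
$\Feas(\Lambda)$ is regular, and Lemma~\ref{lem:script} applies.
\end{proof}

The next section proves the following statement.

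\begin{theorem}\label{thm:cf}
If $\Lambda\subseteq\Z^3$ is a finite set of balanced rates, then
$\Feas(\Lambda)$ is context-free.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Take the product of a fixed pushdown automaton for $\Feas(\Lambda)$ with the
transducer of Lemma~\ref{lem:script}. This gives, in polynomial time, a pushdown
automaton for $L(\M)$. Proposition~\ref{prp:lower} is the converse translation,
and emptiness of context-free languages is P-complete \cite{JL}.
\end{proof}

\begin{corollary}
Fix $\Lambda$ as in Theorem~\ref{thm:main}(2). The Parikh image of the language
of a $\Lambda$-DCM is effectively semilinear. State reachability remains
decidable when reversal-bounded discrete counters are added.
\end{corollary}
\begin{proof}
The first claim is Parikh's theorem. For the second, the sequences of
transitions allowed by the three dense counters form a context-free language,
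and emptiness is decidable for pushdown automata with reversal-bounded discrete
counters \cite{Ibarra}.
\end{proof}

The table of \cite{BFS} also has a stronger kind of entry, for machines whose
binary reachability is definable in a decidable logic. No decidable first-order
extension of $\mathrm{FO}(\R,\Z,+,<)$ can play this role for $U_3$-DCM. Indeed,
move $x_1$ into $x_2$, apply \texttt{plus} any number of times, and empty $x_2$.
This takes $(x,0,0)$ exactly to the valuations $(kx,0,0)$ with $k\in\N$. It thus
defines divisibility, and the theory of $\N$ with addition and divisibility is
undecidable \cite{Robinson}.

\section{Context-free characterization of three counters}

We prove Theorem~\ref{thm:cf} through an intermediate model with one real
register.

\subsection{Preliminary results about modular automata}

A \emph{rational interval} is a singleton $\{q\}$ with $q$ a positive rational,
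or a nonempty open interval with endpoints in $\Q_+\cup\{\infty\}$.

\begin{definition}
A \emph{cell} is a subset of $\oi{0,\infty}^2$ of one of the forms
\[
\{(u,v):u\in I,\ v=f(u)\}\quad\text{(a \emph{graph})},\qquad
\{(u,v):u\in I,\ f(u)<v<g(u)\}\quad\text{(a \emph{band})}.
\]
The \emph{domain} $I$ is a rational interval. Each \emph{bound} $f,g$ is either
a constant in $\Q_+\cup\{\infty\}$ or a modular map that is positive and finite
on $I$. In a band, $f<g$ on $I$.

A \emph{chain} for cells $R_1,\dots,R_m$ is a sequence of reals $u_0,\dots,u_m$
with $u_0=u_m=1$ and $(u_{t-1},u_t)\in R_t$ for all $t$. A \emph{modular
automaton} is a finite automaton in which each edge carries a cell, and a letter
or $\varepsilon$. It accepts the words read along those accepting paths whose
cells have a chain.
\end{definition}

We think of $u_t$ as the content of a register. The graph of the identity on $I$
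tests whether the register is in $I$. Since bounds are continuous and monotone
on $I$, and take rational or infinite values at rational or infinite arguments,
we have the following fact.
\begin{equation}\label{eq:int}
\text{The image and the preimage of a rational interval by a cell are empty or
rational intervals.}
\end{equation}

Bands are open in the vertical direction, so a chain cannot be pushed onto their
bounds. We therefore add symbolic values just below and just above each
rational, as in virtual substitution \cite{LW}. A \emph{germ} is a pair
$\alpha=(q,\sigma)$, where $q$ is a positive rational and $\sigma\in\{-,0,+\}$,
or one of the pairs $(0,+)$ and $(\infty,-)$. We call $q$ its \emph{base}. The
\emph{neighbourhoods} of $(q,-)$, $(q,0)$ and $(q,+)$ are the rational intervals
of the form $\oi{q',q}$, $\{q\}$ and $\oi{q,q'}$, respectively. A rational
interval that meets every neighbourhood of a germ contains one of them.

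For a cell $R$, write $\alpha\,\widehat R\,\beta$ if $R$ meets $V\times W$ for
all neighbourhoods $V$ of $\alpha$ and $W$ of $\beta$. In that case, the base
$q$ of $\alpha$ is in the closure of $I$. The base of $\beta$ is $f(q)$ for a
graph, and lies in $[f(q),g(q)]$ for a band. A \emph{germ chain} is a sequence
of germs with $\alpha_0=\alpha_m=(1,0)$ and
$\alpha_{t-1}\,\widehat R_t\,\alpha_t$ for all $t$.

\begin{lemma}\label{lem:germ}
A sequence of cells has a chain if and only if it has a germ chain.
\end{lemma}
\begin{proof}
Let $A_0=\{1\}$, and let $A_t$ be the image of $A_{t-1}$ by $R_t$. By
(\ref{eq:int}), each $A_t$ is empty or a rational interval. A chain exists
exactly when $1\in A_m$. In that case (\ref{eq:int}) lets us choose, from the
end backwards, a chain of rationals $u_t\in A_t$. The germs $(u_t,0)$ form a
germ chain.

Conversely, given a germ chain, $A_t$ contains a neighbourhood of $\alpha_t$ for
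all $t$. Indeed, if this holds for $t-1$, then $A_t$ meets every neighbourhood
of $\alpha_t$, so it contains one. For $t=m$ we get $1\in A_m$.
\end{proof}

Fix a modular automaton. Its \emph{special values} are $0$, $1$, $\infty$, the
endpoints of the domains of its cells, and their constant bounds. In a germ
chain with bases $q_0,\dots,q_m$, a time $t$ is \emph{special} if $q_t$ is
special. Step $t$ is \emph{tight} if $q_t=f(q_{t-1})$ for a modular bound $f$ of
$R_t$, and \emph{loose} otherwise.

\begin{lemma}\label{lem:slide}
If the cells along a path have a germ chain, then they have one in which, for
any two loose steps $i<j$, some time $t$ with $i\le t<j$ is special.
\end{lemma}

The proof is in the appendix. Between two consecutive loose steps, all bases are
modular functions of one parameter. We increase this parameter until a base
becomes special or one of the two steps becomes tight. The limit position may
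not exist for real chains, but it does for germ chains.

\begin{theorem}\label{thm:modular}
Every modular automaton accepts a context-free language.
\end{theorem}
\begin{proof}
A pushdown automaton guesses a path and a germ chain as in
Lemma~\ref{lem:slide}. It stores the current germ $(q,\sigma)$ by keeping
$\sigma$ in its control state and the code of $q$ on its stack.

\emph{Tight steps.} Consider a step from $(q,\sigma)$ to $(f(q),\sigma')$, where
$f$ is a modular bound of a cell $R$ with domain $I$. If $q$ is special, a
finite table says whether $\widehat R$ holds. Otherwise, let $\sigma_f=\sigma$
if $f$ is increasing, and $\sigma_f=-\sigma$ if it is decreasing. Then
$\widehat R$ holds exactly when $q\in I$ and
\begin{itemize}
\item $\sigma'=\sigma_f$, if $R$ is the graph of $f$;
\item $\sigma_f$ is $-$ or $\sigma'$ is $+$, if $f$ is the lower bound of a
band;
\item $\sigma_f$ is $+$ or $\sigma'$ is $-$, if $f$ is the upper bound of a
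band.
\end{itemize}
So a tight step can be simulated by Lemma~\ref{lem:code}(1).

\emph{Loose steps.} By (\ref{eq:int}), a cell that meets a product of rational
intervals meets it in a rational point. Hence, for fixed $\sigma$ and $\sigma'$,
the relation $(q,\sigma)\,\widehat R\,(q',\sigma')$ is first-order definable
over $\PP$. By Lemma~\ref{lem:code}(2), it is computed by a non-deterministic
finite transducer that reads the code of $q$ and writes the code of $q'$, both
from left to right. We run this transducer lazily, in the manner of \cite{UM}.

At the loose step, the automaton starts the transducer in its control state,
saves there the sign and flag of the old code, and pushes a marker. From then
on, the simulated stack consists of the letters above the marker, followed by
the output that the transducer has still to produce from the letters below it.
The sign of the new code is produced at once. When the simulation needs a letter
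and finds the marker, the automaton removes the marker and runs the transducer
on popped letters until one letter is output. It then pushes the marker and that
letter. The simulated stack is found empty only if the transducer accepts with
no further output, having consumed the whole old code.

At the next special time, the automaton pops the entire simulated stack, checks
that it held the code of a special value, and writes this code back. This
completes an accepting run of the transducer, and so confirms the loose step.
Only then may another loose step begin. The automaton makes the same check at
the final time, where the germ must be $(1,0)$.

Every accepting computation thus describes a germ chain, and every germ chain
given by Lemma~\ref{lem:slide} can be followed. Lemma~\ref{lem:germ} concludes
the proof.
\end{proof}

\subsection{Feasible scripts are accepted by a modular automaton}

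Fix a finite set $\Lambda\subseteq\Z^3$ of balanced rates. The faces of $\R_+^3$
are the origin, three \emph{axes}, three \emph{quadrants}, and the
\emph{interior}. All but the last are \emph{boundary} faces. The \emph{ratio}
$\rho(\x)$ of a boundary point is $x_i/x_j$ if $\x$ lies in the quadrant with
positive coordinates $i<j$. It is $1$ on the axes and at the origin. A boundary
point is determined, up to a positive factor, by its face and its ratio.

A \emph{weak run} of a script $(\la_1,F_1)\cdots(\la_l,F_l)$ is a choice of
$\delta_1,\dots,\delta_l\ge0$ such that each $\x_t=\sum_{r\le t}\delta_r\la_r$
lies in the closure of $F_t$, and $\x_t\neq\zero$ unless $F_t=\{\zero\}$. Step
$t$ is \emph{idle} if $\delta_t=0$, and \emph{active} otherwise. A time $t$ is a
\emph{boundary time} if $\x_t$ is a boundary point; this includes $t=0$ and
$t=l$. The steps between two consecutive boundary times form an
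\emph{excursion}. An excursion either is a single idle step, or has active first
and last steps (possibly the same step).

\begin{lemma}\label{lem:short}
Every feasible script has a weak run in which each excursion contains at most
$11$ active steps.
\end{lemma}

The proof, in the appendix, removes steps by using linear dependencies between
their rates. The care needed is to keep the run away from the origin while doing
so.

The \emph{shape} of an excursion is the tuple $\theta=(E,\m_1,\dots,\m_k,E')$,
where $E$ and $E'$ are the faces of its endpoints and the $\m_j$ are the rates
of its active steps. For any such tuple, let $R_\theta$ be the set of pairs
$(\rho(\z_0),\rho(\z_k))$ such that
\begin{equation}\label{eq:shape}
\z_0\in E,\qquad \z_j=\z_{j-1}+d_j\m_j\text{ with }d_j>0,\qquad
\z_1,\dots,\z_{k-1}\text{ are interior},\qquad \z_k\in E'.
\end{equation}

\begin{lemma}\label{lem:cells}
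For every shape $\theta$ with balanced rates, $R_\theta$ is a finite union of
cells.
\end{lemma}

This is the only place where balance is used. The proof, in the appendix,
follows the extreme rays of the reachable cone. Apart from finitely many fixed
rays, they travel from one quadrant to another along a single rate. For a
balanced rate, such a crossing acts on the ratio by a modular map.

A script can have a weak run without being feasible. We now show that the
difference can be checked with finite memory along \emph{any} weak run. For $\x$
in the closure of a face $F$, let $H(\x,F)$ be the set of $\y\in\R^3$ such that,
for each $i$ with $x_i=0$,
\[
y_i>0\text{ if coordinate $i$ is positive on $F$},\qquad
y_i=0\text{ otherwise.}
\]
Given a weak run, define $Y_0=\{\zero\}$ and
\[
Y_t=\begin{cases}
(Y_{t-1}+\pos\{\la_t\})\cap H(\x_t,F_t)&\text{if step $t$ is idle},\\
(Y_{t-1}+\R\la_t)\cap H(\x_t,F_t)&\text{if step $t$ is active}.
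\end{cases}
\]

\begin{lemma}\label{lem:tangent}
For any weak run of a script, the script is feasible if and only if
$Y_l\neq\emptyset$.
\end{lemma}
\begin{proof}
We have $Y_l\ne\emptyset$ exactly when there are reals $\eta_1,\dots,\eta_l$,
positive at the idle steps, such that $\sum_{r\le t}\eta_r\la_r\in H(\x_t,F_t)$
for all $t$. Any witness of feasibility is such a sequence. Conversely, given
such a sequence, the amounts $\delta_t+\epsilon\eta_t$ witness feasibility for
all small $\epsilon>0$. Indeed, the quantities that were positive stay positive,
and those that were zero get the required sign.
\end{proof}

Let $D=\{\pm\la:\la\in\Lambda\}\cup\{\pm\e_1,\pm\e_2,\pm\e_3\}$. For
$B\subseteq D$, write $\langle\x,B\rangle=\R\x+\pos B$. Partition the boundary
points $\x$ into finitely many \emph{regions}, according to their face and to
the signs of $\det(\x,\bb,\bb')$ for $\bb,\bb'\in D$. Each region is described
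by a face and a rational interval of ratios.

\begin{lemma}\label{lem:finite}
Consider an excursion of a weak run, from time $r$ to time $t$. Let
$B_e\subseteq D$ consist of the rates of its steps and the opposites of the
rates of its active steps. If $Y_r=\langle\x_r,B\rangle$ with $B\subseteq D$,
then $Y_t$ is empty or equals $\langle\x_t,B'\rangle$ for some $B'\subseteq D$.
Which case holds, and a suitable $B'$, depend only on $B\cup B_e$, on $F_t$, and
on the region of $\x_t$.
\end{lemma}
\begin{proof}
At interior points, $H$ is all of $\R^3$. Hence
$Y_t=\langle\x_r,B\cup B_e\rangle\cap H(\x_t,F_t)$. The difference $\x_t-\x_r$
lies in the span of the active rates, and $\pos(B\cup B_e)$ is invariant under
translation by this span. Therefore
\[
Y_t=\langle\x_t,B\cup B_e\rangle\cap H(\x_t,F_t).
\]
If $\x_t=\zero$, then $F_t=\{\zero\}$ by the definition of a weak run. So
$Y_t=\pos(B\cup B_e)\cap\{\zero\}$, and we take $B'=\emptyset$ if this set is
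nonempty.

Let $\x_t\ne\zero$. Then $H(\x_t,F_t)=\langle\x_t,B_0\rangle$, where $B_0$
contains $\pm\e_i$ for each positive coordinate $i$ of $\x_t$, and $\e_i$ for
each other coordinate that is positive on $F_t$. Both sets to be intersected are
invariant under translation by $\R\x_t$. Apply Lemma~\ref{lem:plane} to the
image of $D$ in the plane $\R^3/\R\x_t$, on which $\det(\x_t,\cdot,\cdot)$ is a
determinant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
By Theorem~\ref{thm:modular}, it is enough to build a modular automaton for
$\Feas(\Lambda)$. The automaton guesses a weak run, one excursion at a time. At
a boundary time $t$, its register holds $\rho(\x_t)$. Its control state holds
the face $E$ of $\x_t$ and a set $B$ with $Y_t=\langle\x_t,B\rangle$. Initially
$E=\{\zero\}$ and $B=\emptyset$. An excursion is handled as follows.

\begin{enumerate}
\item Read a nonempty sequence of moves, leaving the register unchanged. Mark
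each move as idle or active, with at most $11$ active ones. Record $B_e$, the
list of active rates, and the face $F$ of the last move.
\item While reading, check that every move but the last carries the interior
face. Check also that the sequence is a single idle move, or that its first and
last moves are active.
\item Guess a boundary face $E'$ in the closure of $F$, with $E'=\{\zero\}$ only
if $F=\{\zero\}$. This fixes a shape $\theta$. Update the register by one of the
cells of $R_\theta$ (Lemma~\ref{lem:cells}), and replace $E$ by $E'$.
\item Find the new region by testing the register. Update $B$ by
Lemma~\ref{lem:finite}, and block if that lemma gives the empty set.
\end{enumerate}
The automaton may accept after an excursion with $F=\{\zero\}$; the register is
then $1$. It needs finitely many states and cells.

A feasible script is accepted by following the weak run of
Lemma~\ref{lem:short}, since no $Y_t$ is empty by Lemma~\ref{lem:tangent}.
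Conversely, an accepting computation provides a solution of (\ref{eq:shape}) for
each excursion. The end of one solution and the start of the next have the same
face and the same ratio. So the solutions can be rescaled, one after the other,
until they fit together. With the idle steps inserted, they form a weak run of
the script, because of the checks in items 2 and 3. For this weak run,
$Y_l\ne\emptyset$ by Lemma~\ref{lem:finite}. The script is feasible by
Lemma~\ref{lem:tangent}.
\end{proof}

\section{Conclusions and future work}

We have determined the power of purely dense-choice counters on finite runs from
zero, for every number of counters and every finite set of integer rates that
contains the unit rates. Only three language classes occur. The context-free
languages arise exactly for three counters with balanced rates, which includes
the case left open by the results of \cite{XDIS}.

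\paragraph{Future work.}
Lemma~\ref{lem:tangent} needs a finite run, so our proof does not cover liveness
properties. It also discards the scale of the valuations, so it does not decide
reachability between two given nonzero configurations. We have not treated sets
of rates that contain an unbalanced rate but omit some unit rates, nor the
two-counter entries of the table of \cite{BFS} that involve constants or
additional counters.

\appendix
\section*{Appendix: Proofs}

\noindent\textbf{Lemma \ref{lem:slide}.}
\emph{If the cells along a path have a germ chain, then they have one in which,
for any two loose steps $i<j$, some time $t$ with $i\le t<j$ is special.}

\begin{proof}
Choose a germ chain that minimizes the number of loose steps plus the number of
non-special times. Suppose that it fails the condition. Then there are loose
steps $i<j$, with only tight steps between them, such that none of
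$q_i,\dots,q_{j-1}$ is special. For $i<t<j$, choose a modular bound $f_t$ of
$R_t$ with $q_t=f_t(q_{t-1})$. Put $h_i=\mathrm{id}$ and $h_t=f_t\circ h_{t-1}$.
Consider the following conditions on a number $s$:
\begin{enumerate}
\item[(a)] $h_t(s)$ is special for some $i\le t<j$;
\item[(b)] $s=f(q_{i-1})$ for a modular bound $f$ of $R_i$;
\item[(c)] $q_j=f(h_{j-1}(s))$ for a modular bound $f$ of $R_j$.
\end{enumerate}
Only finitely many $s$ satisfy one of them, and they all lie in $\PP$. The value
$\infty$ satisfies (a), and $q_i$ satisfies none. Let $s^*$ be the least such
$s>q_i$, and let $J=\{s:q_i\le s<s^*\}$.

Let $i\le t<j$. The base $q_t$ lies in the closure of the domain of $R_{t+1}$
and is not special. So this domain is open and contains $q_t$. On $J$, the map
$h_t$ takes no special value. Hence it is continuous and strictly monotone
there, and it stays in the domain of $R_{t+1}$. Let $\alpha'_t$ be the germ with
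base $h_t(s^*)$ whose sign is the side from which $h_t(s)$ approaches as $s$
increases to $s^*$. Every neighbourhood of $\alpha'_t$ is open, and it contains
$h_t(s)$ for all $s\in J$ close enough to $s^*$. We check that replacing each
$\alpha_t$ by $\alpha'_t$, for $i\le t<j$, gives a germ chain.

\emph{Steps $i<t<j$.} The points $(h_{t-1}(s),h_t(s))$ with $s\in J$ lie on the
graph of $f_t$ over the domain of $R_t$, hence in the closure of $R_t$. A
product of neighbourhoods of $\alpha'_{t-1}$ and $\alpha'_t$ is open and
contains such a point. So it meets $R_t$.

\emph{Step $i$.} The base $q_i$ is not the value at $q_{i-1}$ of any bound of
$R_i$, since the step is loose and $q_i$ is not special. So $R_i$ is a band,
with bounds $f,g$ such that $f(q_{i-1})<q_i<g(q_{i-1})$. By (a) and (b), we have
$f(q_{i-1})<s<g(q_{i-1})$ for all $s\in J$. Let $V$ and $W$ be neighbourhoods of
$\alpha_{i-1}$ and $\alpha'_i$, and choose $s\in W\cap J$. Every neighbourhood
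of $\alpha_{i-1}$ meets the domain of $R_i$. So we can choose $u\in V$ in this
domain, equal or close enough to $q_{i-1}$ that $f(u)<s<g(u)$. Then
$(u,s)\in R_i\cap(V\times W)$.

\emph{Step $j$.} Let $s\in J$ and $u=h_{j-1}(s)$. It is enough to show that the
image of $u$ by $R_j$ meets every neighbourhood of $\alpha_j$. If $R_j$ is a
graph, then its bound is constant because the step is loose, and the claim
follows from $\alpha_{j-1}\,\widehat R_j\,\alpha_j$. Let $R_j$ be a band with
bounds $f,g$. We show that some neighbourhood of $\alpha_j$ lies above $f(u)$.
If $f$ is constant, then $\oi{f,\infty}$ meets every neighbourhood of
$\alpha_j$, so it contains one. If $f$ is modular, then $f(q_{j-1})<q_j$ because
the step is loose. By (c) and continuity, $f(u)<q_j$, which suffices. In the
same way, some neighbourhood of $\alpha_j$ lies below $g(u)$. This proves the
claim.

In the new germ chain, the steps strictly between $i$ and $j$ are still tight.
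Since $s^*$ satisfies (a), (b) or (c), one of the times $i,\dots,j-1$ has become
special, or one of the steps $i,j$ has become tight. Nothing else has changed,
which contradicts minimality.
\end{proof}

\bigskip
\noindent\textbf{Lemma \ref{lem:short}.}
\emph{Every feasible script has a weak run in which each excursion contains at
most $11$ active steps.}

\begin{proof}
A witness of feasibility is a weak run. Choose a weak run with as many zeros as
possible among the amounts $\delta_t$ and the coordinates of the $\x_t$. Suppose
that some excursion has at least $12$ active steps. Its second to eleventh
active steps have rates $\m_1,\dots,\m_{10}$ and amounts $d_1,\dots,d_{10}>0$,
and they join interior points $\z_0,\dots,\z_{10}$. The script prescribes the
interior face at all times when the run is at these points. So we may replace
the $d_j$ by any non-negative amounts that keep $\z_{10}$ fixed and keep
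$\z_1,\dots,\z_9$ in $\R_+^3\setminus\{\zero\}$. The result is a weak run with
all the previous zeros. We reach a contradiction by creating one more zero.

If $\m_j$ and $\m_{j+1}$ are linearly dependent, then
$d_j\m_j+d_{j+1}\m_{j+1}$ is a non-negative multiple of one of them. The amount
of the other can be set to zero, which replaces $\z_j$ by $\z_{j-1}$ or
$\z_{j+1}$. So we may assume that consecutive rates are independent.

Let $K=\{\eta\in\R^{10}:\sum_j\eta_j\m_j=\zero\}$ and
$p_j(\eta)=\sum_{r\le j}\eta_r\m_r$. Adding $\eta\in K$ to the amounts moves
$\z_j$ by $p_j(\eta)$. We have
\[
p_j(K)=V_j\cap W_j,\qquad V_j=\operatorname{span}(\m_1,\dots,\m_j),\qquad
W_j=\operatorname{span}(\m_{j+1},\dots,\m_{10}).
\]
For $2\le j\le8$, both $V_j$ and $W_j$ have dimension at least two. Call such a
$j$ \emph{thin} if $\dim p_j(K)\le1$, that is, if $V_j$ and $W_j$ are distinct
planes. If $j<j'$ are both thin, then $V_j=V_{j'}$ and $W_j=W_{j'}$. The rates
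$\m_{j+1},\dots,\m_{j'}$ then lie on the line $V_j\cap W_j$, so $j'=j+1$. Thus
at most two of the seven indices are thin, and if there are two, they are
adjacent. Hence there are three consecutive indices $j,j+1,j+2$ in
$\{2,\dots,8\}$ that are not thin.

Four vectors of $\R^3$ are dependent, so there is $\eta\in K$ supported on
$\{j,\dots,j+3\}$ with a negative entry. It satisfies $p_r(\eta)=\zero$ for
$r\notin\{j,j+1,j+2\}$. For each of these three indices $r$, the set
\[
\{\xi\in K:\z_r+p_r(\xi)\in\R\,p_r(\eta)\}
\]
is empty or a proper affine subspace of $K$, because $\dim p_r(K)\ge2$. Add to
the amounts some $\xi\in K$ outside these three sets, small enough that the
amounts stay positive and the points stay interior. Now add $s\eta$, and
increase $s$ from $0$ until an amount or a coordinate of some $\z_r$ first
vanishes. This happens because $\eta$ has a negative entry. By the choice of
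$\xi$, no $\z_r$ becomes $\zero$. We have created a new zero.
\end{proof}

\bigskip
\noindent\textbf{Lemma \ref{lem:cells}.}
\emph{For every shape $\theta$ with balanced rates, $R_\theta$ is a finite union
of cells.}

\begin{proof}
Assume $R_\theta\ne\emptyset$. The system (\ref{eq:shape}) consists of
homogeneous linear equations and strict inequalities with rational coefficients.
So both projections of $R_\theta$ are rational intervals. If $E$ or $E'$ is not
a quadrant, then one projection is $\{1\}$, and $R_\theta$ is a cell with
constant bounds. Assume that both are quadrants, and let $I$ be the first
projection. For $u\in I$, the image of $u$ by $R_\theta$ is a point or an open
interval, with endpoints $f(u)\le g(u)$. It is a rational interval when $u$ is
rational.

Let $\z(u)\in E$ have nonzero coordinates $u$ and $1$, so that its ratio is $u$.
Let $\Pi(u)$ be the cone of all $(s,d_1,\dots,d_k)\ge0$ such that the points
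$\z_j=s\z(u)+\sum_{r\le j}d_r\m_r$ are non-negative and $\z_k$ is in the closure
$\overline{E'}$. For $u\in I$, the corresponding strict system has a solution,
so its solutions are dense in $\Pi(u)$. Hence $f(u)$ and $g(u)$ are the ratios
of the extreme rays of the cone formed by these points $\z_k$. Here the two
edges of $\overline{E'}$ are given the ratios $0$ and $\infty$. This cone is
$C_k\cap\overline{E'}$, where
\[
C_0=\R_+\z(u),\qquad C_j=(C_{j-1}+\R_+\m_j)\cap\R_+^3 .
\]
It is the part of $C_k$ where one non-negative coordinate vanishes, so its
extreme rays are extreme in $C_k$.

\medskip
\emph{Step 1: the possible values of $f$ and $g$.}
We claim that for each $j$ there are finitely many rational rays and finitely
many modular maps, independent of $u$, with the following property. Every
extreme ray of $C_j$ is one of these rays, or it lies in a quadrant and has
ratio $h(u)$ for one of these maps $h$.

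This is clear for $j=0$. Let $j>0$, write $\m=\m_j$, and let $\z$ generate an
extreme ray of $C_j$. We include the axes among the fixed rays, so assume that
$\z$ has at most one zero coordinate. The cone $C_j$ is the image, under
$(\y,d)\mapsto\y+d\m$, of the pointed cone
\[
\{(\y,d)\in C_{j-1}\times\R_+:\ \y+d\m\ge\zero\}.
\]
So $\z=\y+d\m$ for a generator $(\y,d)$ of an extreme ray of this cone. At most
one of the three inequalities $\y+d\m\ge\zero$ is tight there. Hence, for some
$i$, the ray is also extreme in the intersection of $C_{j-1}\times\R_+$ with the
single half-space $y_i+d\mu_i\ge0$.

When a pointed polyhedral cone is cut by a half-space, each new extreme ray lies
on the cutting hyperplane and is a positive combination of two old extreme rays,
one strictly on each side. The extreme rays of $C_{j-1}\times\R_+$ are generated
by $(\zero,1)$ and by the pairs $(\y',0)$ with $\y'$ extreme in $C_{j-1}$. Only
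$(\zero,1)$ can be on the negative side. So there are three cases: $\z$ is
extreme in $C_{j-1}$, or $\z$ is a multiple of $\m$, or
\[
\z=\y+\frac{y_i}{|\mu_i|}\,\m,\qquad
\text{with $\y$ extreme in $C_{j-1}$ and }y_i>0>\mu_i .
\]
The first two cases satisfy the claim. So does the third if $\y$ is on a fixed
ray. Otherwise $\y$ lies in a quadrant, with ratio $h(u)$. Let $a$ be its zero
coordinate, and let $b$ be the index different from $i$ and $a$. Since $z_i=0$,
we have $z_a>0$, so $\mu_a>0$. As $\m$ is balanced, $\mu_a=|\mu_i|$ and
$c=\mu_b/|\mu_i|\in\{-1,0,1\}$. Therefore
\[
(z_a,z_b)=(y_i,\ y_b+c\,y_i).
\]
This is an integer linear map of determinant $\pm1$. So $\rho(\z)$ is the image
of $\rho(\y)$ by one of finitely many modular maps, which proves the claim.

Consequently, there is a finite set $\Phi$ of modular maps and of constants in
$\Q_+\cup\{\infty\}$ such that $f(u),g(u)\in\{h(u):h\in\Phi\}$ for all $u\in I$.

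\medskip
\emph{Step 2: the breakpoints are rational.}
The number $f(u)$ is the minimum, over $\Pi(u)$, of the numerator coordinate of
$\z_k$, subject to its denominator coordinate being $1$. Write each equation of
this linear program as two inequalities. The program is feasible, its objective
is bounded below, and its $k+1$ variables are non-negative. So it has an optimal
basis: a set of $k+1$ independent inequalities, tight at a feasible point, of
which the objective is a non-negative combination. By Cramer's rule, whether a
given set is an optimal basis depends only on the signs of the minors of the
matrix formed by the constraints, their right-hand sides and the objective. The
optimum is then, up to sign, a quotient of two such minors.

The parameter $u$ occurs only in the column of the variable $s$, and it occurs
affinely. So every minor is an affine function of $u$ with rational
coefficients. Cut $I$ at the roots of those minors that are not identically
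zero. On each open piece, one basis is optimal throughout, so $f$ is a quotient
of two affine functions. By Step 1, it agrees with some member of $\Phi$ at
infinitely many points, hence on the whole piece. Exchanging the two coordinates
gives the same conclusion for $1/g$, and so for $g$.

We have cut $I$ at finitely many rationals so that, on each open piece, both $f$
and $g$ belong to $\Phi$. The functions $f$ and $1/g$ are finite and
non-negative there, and a modular map is strictly monotone. So $f$ and $g$ are
positive and finite whenever they are modular. Suppose that they are different
functions and that $f(u)=g(u)$ at a point of the piece. Since $f\le g$, this
point is a double root of a nonzero rational polynomial of degree at most two.
It is therefore rational, and we cut there too. Over each resulting open piece,
$R_\theta$ is a graph or a band. Over each cut point, it is a cell with constant
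bounds.
\end{proof}

\end{document}
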